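\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A sharp discount criterion for the infinite horizon sufficient
stochastic maximum principle with regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discounted control of regime switching diffusions with Lipschitz
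coefficients and square integrable controls. Ding, Li, Lv and Zhang proved that
the minimum and convexity conditions on the Hamiltonian imply optimality when
the discount factor exceeds a worst-case bound on the coefficients. For square
integrable solutions of the Hamiltonian system, we replace that bound by a
\emph{divergence condition} on the second moments of the state. This condition
is also \emph{necessary}, provided that random running costs are allowed and
some admissible state is square integrable. It holds above a critical discount
factor and fails below it. If the chain is irreducible and the drift contains an
unconstrained additive control, the critical value is the positive part of the
mean-square growth rate of the system at infinity. For semilinear systems of
this kind we also decide the critical case. Coercivity of the cost in the state
can lower the threshold, and quadratic coercivity in every regime removes it.
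A production planning model illustrates both sides of the threshold.
\end{abstract}

\noindent\textbf{Keywords:} Infinite horizon, stochastic maximum principle,
regime switching, critical discount factor, detectability.

\section{Introduction}

Regime switching diffusions describe systems whose coefficients change with a
random environment, such as a market that alternates between expansion and
recession. Their long-run behaviour depends on how the regimes interact. A
system may be explosive in one regime and still be stable in mean square,
because it leaves that regime quickly; see Mao and Yuan \cite{MY}. One therefore
expects infinite horizon optimality conditions to involve the transition rates.

The sufficient stochastic maximum principle (SMP) says that a control which
minimizes a convex Hamiltonian is optimal. On a finite horizon it was proved for
jump diffusions by Framstad et al.\ \cite{FOS} and for regime switching
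diffusions by Donnelly \cite{Don}. On an infinite horizon a boundary term
remains in the duality argument. Haadem et al.\ \cite{HOP} remove it by a
transversality condition, and Belyakov et al.\ \cite{BKTS} use a limit condition
on finite horizon adjoint processes. Both conditions pair the adjoint with every
competing control. Maslowski and Veverka \cite{MV} showed that no such check is
needed if the discount factor $r$ is large; see Orrieri and Veverka \cite{OV}
for necessary conditions at large $r$. The work closest to ours is that of Ding
et al.\ \cite[Theorem 4.1]{DLLZ}, who treat regime switching. Their assumptions
include
\begin{equation}\label{old}
r>\kappa_\sigma^2-2\kappa_1,
\end{equation}
where $\kappa_\sigma$ is a Lipschitz constant of the diffusion coefficient and
$-\kappa_1$ is a one-sided Lipschitz constant of the drift, both uniform over
all states and regimes. The transition rates do not enter \eqref{old}.

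The proofs in \cite{MV,DLLZ} place every competing state in a weighted $L^2$
space. Another approach is to admit only competitors that lie in such a space.
This is done in deterministic problems posed in weighted Sobolev spaces (see
Tauchnitz \cite{Tau}) and in linear quadratic (LQ) problems under
stabilizability (see Wu et al.\ \cite{WLZ}). We keep all square integrable
controls as competitors, however fast their states grow, and ask for which $r$
the principle is true.

Production planning, which goes back to Thompson and Sethi \cite{TS} and is the
application in \cite{DLLZ}, shows why the question matters. If the stock grows
by itself in one regime, \eqref{old} asks for a discount factor above twice that
growth rate, however rarely the regime is visited.

Our contributions are the following.

(i) For Lipschitz dynamics we give a criterion, called (C), under which the
sufficient SMP holds without a transversality condition
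(Theorem \ref{thm:SMP}). When no coercivity is assumed, it reads
\[
\int_0^\infty\frac{dt}{1+e^{-rt}\E|X_t|^2}=\infty
\quad\text{for every admissible control.}
\]
If (C) fails, every admissible control with a square integrable state satisfies
the minimum and convexity conditions for some random running cost without being
optimal (Theorem \ref{thm:converse}).

(ii) We locate the discount factors that satisfy (C). Without coercivity they
form a half-line. Its endpoint is at most the positive part of a growth rate
$\rho_0$, with equality if the chain is irreducible and the drift contains an
unconstrained additive control (Theorem \ref{thm:critical}). The rate $\rho_0$
is bounded by an explicit Perron eigenvalue, which never exceeds the right side
of \eqref{old} and can be much smaller (Corollary \ref{cor:perron}). For
semilinear systems with an irreducible chain and such a control, (C) is
equivalent to the boundedness of a matrix semigroup, with or without coercivity
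(Theorem \ref{thm:linear}). Below the threshold, the principle remains true
if $\E|Y_t|^2$, where $Y$ is the adjoint process, has exponential growth rate
less than $2r-\rho_0$. This exponent cannot be improved in general.

(iii) For production planning with linear dynamics and smooth convex costs that
are coercive in the production rate, the SMP is necessary and sufficient above
the threshold (Theorem \ref{thm:plan}). Below it, apart from finitely many
values of $r$, it fails already for a time-homogeneous nonnegative quadratic
cost and suitable initial data (Theorem \ref{thm:LQ}).

Several tools come from elsewhere. The duality identity is the one used in
\cite{MV,DLLZ}. Lyapunov functions with regime dependent weights are classical
\cite{MY}. Our treatment of coercivity adapts the notions of detectability in
Sontag and Wang \cite{SW}, Costa and do Val \cite{CV} and Dragan et al.\
\cite{DCPA}. The form of (C), and the Cauchy--Schwarz argument behind it,
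parallel the recurrence test of Nash-Williams \cite{NW}.

Section \ref{sec:PF} states the problem and the criterion. Section \ref{sec:SDE}
determines when the criterion holds. Section \ref{sec:SMP} proves the maximum
principle and its converse. Section \ref{sec:plan} treats production planning,
and Section \ref{sec:end} lists some remaining questions. Two proofs are given
in the appendices.

\section{Problem formulation}\label{sec:PF}

Let $W$ be a one-dimensional Brownian motion and $\alpha$ an independent Markov
chain on $\cM=\{1,\dots,m\}$ with generator $Q=(q_{ij})$. Let
$\{\mathcal F_t\}$ be their augmented natural filtration. For $i\ne j$, let
$M_{ij}$ be the compensated number of jumps from $i$ to $j$, and write
$\Lambda\bullet dM=\sum_{i\ne j}\Lambda_{ij}\,dM_{ij}$. Throughout, $r>0$. We
denote by $L^2_r$ the space of progressively measurable processes with
\[
\|\phi\|_r^2=\E\int_0^\infty e^{-rt}|\phi_t|^2dt<\infty,
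\]
and by $M^2_r$ the space of predictable $\Lambda$ with
$\sum_{i\neq j}\E\int_0^\infty e^{-rt}|\Lambda_{ij}|^2d[M_{ij}]<\infty$.
The letters $c,C$ stand for positive constants that may change from line to line.

The control takes values in a Borel set $U\subset\R^l$, in which we fix a point
$u^0$. The admissible set $\Uad$ consists of the $U$-valued processes in
$L^2_r$. The state solves
\begin{equation}\label{SDE}
dX_t=b(X_t,\alpha_t,u_t)dt+\sigma(X_t,\alpha_t,u_t)dW_t,\qquad
X_0=x_0\in\R^n,\quad \alpha_0=i_0,
\end{equation}
and we minimize over $\Uad$ the cost
\[
J(u)=\limsup_{T\to\infty}J_T(u),\qquad
J_T(u)=\E\int_0^Te^{-rt}f_t(X_t,u_t)dt.
\]
The running cost may be random; the main example is
$f_t(x,u)=f(x,\alpha_t,u)$. We use two standing assumptions.

\medskip
(A1) The functions $b,\sigma$ are Borel and continuously differentiable in $x$,
the derivatives $b_x,\sigma_x$ are bounded, and
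$|b(0,i,u)|+|\sigma(0,i,u)|\le C(1+|u|)$.

\medskip
(A2) The random field $f$ is progressively measurable and continuously
differentiable in $x$, and for some $\eta\in L^2_r$,
\[
|f_t(x,u)|+|\partial_xf_t(x,u)|^2\le C(\eta_t^2+|x|^2+|u|^2).
\]

If $X\in L^2_r$, or if $f$ is bounded below, then $J(u)$ is the usual integral
over $[0,\infty)$. The next assumption is not needed for any sufficiency result
in Sections \ref{sec:SDE} and \ref{sec:SMP}.

\medskip
(F) The generator $Q$ is irreducible, $U=U_0\times\R^n$, and for $u=(a,v)$ we
have $b(x,i,u)=b_0(x,i,a)+v$ and $\sigma(x,i,u)=\sigma_0(x,i,a)$. The set $U_0$
may be a single point.

\medskip
Let $u^*\in\Uad$ have state $X^*$. The Hamiltonian and the adjoint equation are
\begin{align}
H_t(x,u)&=\ip{b(x,\alpha_t,u)}{Y_t}+\ip{\sigma(x,\alpha_t,u)}{Z_t}
+f_t(x,u)-r\ip{x}{Y_t},\nonumber\\
dY_t&=-\partial_xH_t(X^*_t,u^*_t)dt+Z_tdW_t+\Lambda_t\bullet dM_t,\qquad t\ge0.
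\label{adj}
\end{align}
The associated \emph{excess function} is
\[
D_t(x,u)=H_t(x,u)-H_t(X^*_t,u^*_t)-\ip{\partial_xH_t(X^*_t,u^*_t)}{x-X^*_t}.
\]
To record any coercivity that the problem may have, we fix $n\times n$ matrices
$G=(G_i)_{i\in\cM}$. The choice $G=0$ is always allowed.

\begin{definition}\label{def:ext}
A control $u^*\in\Uad$ is a \emph{$G$-extremal} if $X^*\in L^2_r$ and
\eqref{adj} has a solution $(Y,Z,\Lambda)\in L^2_r\times L^2_r\times M^2_r$
with the following properties, $dt\otimes d\mathbb P$-a.e.\ and for all
$(x,u)\in\R^n\times U$:

(i) $D_t(x,u)\ge0$;

(ii) $\Psi_t(x,u)\ge c|G_{\alpha_t}x|^2-C|u|^2-\eta_t^2$, where $\eta\in L^2_r$
and $\Psi$ is a fixed one of the two fields $D$ and $f$.
\end{definition}

\begin{remark}\label{rem:arrow}
For $G=0$, (ii) follows from (i). Condition (i) holds if $u^*_t$ minimizes
$H_t(X^*_t,\cdot)$ and $h(x)=\inf_{u\in U}H_t(x,u)$ is convex, and $h$ is convex
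whenever $U$ and $H_t$ are. This is the usual Arrow argument \cite{FOS}. The
function $h$ is nowhere $+\infty$ and is finite at $X^*_t$, so it is finite
everywhere and has a subgradient at $X_t^*$. Since $h\le H_t(\cdot,u^*_t)$ with
equality at $X^*_t$, that subgradient is $\partial_xH_t(X^*_t,u^*_t)$. Now
$H_t(x,u)\ge h(x)$ gives (i).
\end{remark}

For a control $u$ with state $X$, put
\[
V(t)=1+e^{-rt}\E|X_t|^2,\qquad
\Theta(t)=1+\E\int_0^te^{-rs}|G_{\alpha_s}X_s|^2ds.
\]
Our criterion is
\begin{equation}\tag{C}
\int_0^\infty\frac{\Theta(t)^2}{V(t)}\,dt=\infty\qquad\text{for every }u\in\Uad.
\end{equation}
It depends only on the system \eqref{SDE}, on $r$ and on $G$. No adjoint process
appears in it.

\section{Growth of infinite horizon SDEs with Markov chains}\label{sec:SDE}

Assumption (A1) is in force throughout this section.

\subsection{Moment estimates}

\begin{lemma}\label{lem:local}
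For each $\tau>0$ there is a constant $C_\tau$, independent of the control and
the initial data, such that
\begin{equation}\label{local}
\E|X_t|^2\le C_\tau\Big(\E|X_s|^2+\E\int_s^t(1+|u_{s'}|^2)ds'\Big),
\qquad s\le t\le s+\tau.
\end{equation}
For each $u\in\Uad$ there is a constant $C$ with $V(t)\le CV(s)$ for
$|t-s|\le1$. Consequently, $V$ is bounded if $X\in L^2_r$, and the integral in
{\rm(C)} converges if and only if $\sum_k\Theta(k)^2/V(k)<\infty$.
\end{lemma}

\begin{proof}
It\^o's formula gives $|\frac{d}{dt}\E|X_t|^2|\le C\E(1+|u_t|^2+|X_t|^2)$, and
\eqref{local} follows from Gronwall's inequality. Since $V\ge1$, we also have
$|(\log V)'|\le C+Ce^{-rt}\E|u_t|^2$. The last term is integrable, which proves
the comparison. Hence $V(t)\le C\int_t^{t+1}V\le C(1+\|X\|_r^2)$. The final
assertion follows because $\Theta$ is nondecreasing.
\end{proof}

Write $w_t=(1+|u_t|^2+|G_{\alpha_t}X_t|^2)^{1/2}$ and define
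\begin{equation}\label{rho}
\begin{aligned}
\gamma_G(t)&=\lim_{\varepsilon\downarrow0}\ \sup\Big\{\frac{\E|X_t|^2}{|x|^2}:\
\E\int_0^tw_s^2ds\le\varepsilon|x|^2\Big\},\\
\rho_G&=\inf_{t>0}\frac{\log\gamma_G(t)}{t}.
\end{aligned}
\end{equation}
The supremum runs over all initial data $(x,i)$ and all $U$-valued controls on
$[0,t]$, with $\sup\emptyset=0$. Thus $\rho_G$ is the mean-square rate at which
a large state can grow while the control and $GX$ stay negligible. It does not
depend on $r$. We write $\rho_0$ when $G=0$, and we have
$-\infty\le\rho_G\le\rho_0<\infty$.

\begin{theorem}\label{thm:growth}
{\rm(a)} If $\beta>\max\{\rho_G,0\}$, there is a constant $C$ such that, for all
controls and all $T$,
\begin{equation}\label{ioss}
e^{-\beta T}\E|X_T|^2+\E\int_0^Te^{-\beta t}|X_t|^2dt
\le C\Big(|x_0|^2+\E\int_0^Te^{-\beta t}w_t^2dt\Big).
\end{equation}
In particular, {\rm(C)} holds if $r>\rho_G$.

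{\rm(b)} Let $\beta\in\R$, and let $P_i\ge0$ be symmetric matrices with
$P_i+G_i^\top G_i>0$. Suppose that for all $(x,i,u)$, with
$w=(1+|u|^2+|G_ix|^2)^{1/2}$,
\begin{equation}\label{lyap}
2\ip{P_ix}{b}+\ip{P_i\sigma}{\sigma}+\sum_jq_{ij}\ip{P_jx}{x}
\le\beta\ip{P_ix}{x}+Cw(|x|+w).
\end{equation}
Then $\rho_G\le\beta$, and {\rm(C)} holds for every $r\ge\beta$, equality
included.
\end{theorem}

\begin{proof}
(a) Choose $\tau$ and $\gamma$ with $\gamma_G(\tau)<\gamma<e^{\beta\tau}$, and
then $\varepsilon$ such that the supremum in \eqref{rho} at $t=\tau$ is at most
$\gamma$. If the constraint in \eqref{rho} is violated, then \eqref{local} gives
$\E|X_\tau|^2\le C_\tau(1+\varepsilon^{-1})\E\int_0^\tau w_t^2dt$. So for all
initial data and all controls,
\[
\E|X_\tau|^2\le\gamma|x|^2+C\,\E\int_0^\tau w_t^2dt.
\]
A control agrees a.e.\ with a nonanticipative functional of $(W,\alpha)$. If we
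freeze the path up to time $s$, then $(X_{s+\cdot},u_{s+\cdot})$ is,
conditionally on $\mathcal F_s$, a state and control with initial data
$(X_s,\alpha_s)$; cf.\ \cite{CTT}. Therefore
$y_k=e^{-\beta k\tau}\E|X_{k\tau}|^2$ satisfies
\[
y_{k+1}\le\gamma e^{-\beta\tau}y_k
+C\,\E\int_{k\tau}^{(k+1)\tau}e^{-\beta t}w_t^2dt.
\]
Since $\gamma e^{-\beta\tau}<1$, the sum $\sum_{k\tau\le T}y_k$ is bounded by
the right side of \eqref{ioss}. Applying \eqref{local} between consecutive
points $k\tau$ gives \eqref{ioss}. For each $u\in\Uad$ we have
\begin{equation}\label{wTheta}
\E\int_0^Te^{-rt}w_t^2dt\le C\Theta(T).
\end{equation}
Taking $\beta=r$, we obtain $V\le C\Theta$, and (C) follows.

(b) Put $h(t)=\E\ip{P_{\alpha_t}X_t}{X_t}$ and $\omega(t)=(\E w_t^2)^{1/2}$.
Since $|x|^2\le C(\ip{P_ix}{x}+w^2)$, It\^o's formula and \eqref{local} yield
\begin{equation}\label{hineq}
h'\le\beta h+C(\omega\sqrt h+\omega^2),\qquad
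\E|X_t|^2\le C\int_{t-1}^t(h+\omega^2)ds\quad(t\ge1).
\end{equation}
For $\delta>0$, the first inequality gives
$h'\le(\beta+\delta)h+C_\delta\omega^2$. The terms containing $\omega$ disappear
in the limit in \eqref{rho}, so $\gamma_G(t)\le Ce^{(\beta+\delta)t}$ with $C$
independent of $t\ge1$. Hence $\rho_G\le\beta$.

Now let $r\ge\beta$, $u\in\Uad$ and $\bar h=\max_{t\le T}e^{-rt}h(t)$. By
\eqref{hineq}, \eqref{wTheta} and the Cauchy--Schwarz inequality,
\[
\bar h\le h(0)+C\sqrt{\bar h\,T\,\Theta(T)}+C\Theta(T).
\]
Thus $\bar h\le CT\Theta(T)$ for $T\ge1$, and the second inequality in
\eqref{hineq} gives $V(T)\le CT\Theta(T)$. The integrand in (C) is therefore at
least $c/T$.
\end{proof}

\begin{corollary}\label{cor:perron}
Let $\cM_0=\{i:G_i\text{ is singular}\}$. Suppose that for $i\in\cM_0$,
\begin{equation}\label{mu}
2\ip{x}{b(x,i,u)}+|\sigma(x,i,u)|^2\le\mu_i|x|^2+C(1+|u|)(1+|u|+|x|).
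\end{equation}
Let $\varrho$ be the spectral abscissa, that is, the largest real part of an
eigenvalue, of $Q_\mu=(q_{ij}+\mu_i\delta_{ij})_{i,j\in\cM_0}$, with
$\varrho=-\infty$ if $\cM_0$ is empty. Then
\[
\rho_G\le\varrho\le\sup_{i\in\cM_0}\mu_i.
\]
Condition {\rm(C)} holds for $r>\varrho$, and also for $r=\varrho$ if $Q_\mu$ is
irreducible.
\end{corollary}

\begin{proof}
Suppose that a vector $\pi$ with positive entries satisfies
$Q_\mu\pi\le\beta\pi$. Put $P_i=\pi_iI$ for $i\in\cM_0$ and $P_i=0$ otherwise.
Then \eqref{lyap} holds for $i\in\cM_0$ by \eqref{mu}, and for the other $i$
because there $|x|\le Cw$. The off-diagonal entries of $Q_\mu$ are nonnegative.
So for $\beta>\varrho$ we may take
$\pi=\int_0^\infty e^{t(Q_\mu-\beta)}\mathbf 1\,dt$, and for $\beta=\varrho$ in
the irreducible case we may take the Perron eigenvector. The upper bound for
$\varrho$ follows from $Q_\mu\mathbf 1\le(\sup_i\mu_i)\mathbf 1$.
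\end{proof}

\subsection{The critical discount factor}

Under (F), the state can be made to follow a prescribed trajectory.

\begin{lemma}\label{lem:track}
Let {\rm(F)} hold. Let $\hat u\in\Uad$, $p,\tilde p\in L^2_r$,
$\hat X_1\in L^2(\mathcal F_1)$, and
\[
d\hat X_t=[b(\hat X_t,\alpha_t,\hat u_t)+p_t]dt
+[\sigma(\hat X_t,\alpha_t,\hat u_t)+\tilde p_t]dW_t,\qquad t\ge1.
\]
Then there is $u\in\Uad$ for which $e^{-rt}\E|X_t-\hat X_t|^2$ is bounded and
integrable on $[1,\infty)$. In particular, some $u\in\Uad$ has $X\in L^2_r$.
\end{lemma}

\begin{proof}
Take $u_t=u^0$ for $t<1$ and $u_t=\hat u_t-(0,\kappa(X_t-\hat X_t))$ for
$t\ge1$. For large $\kappa$, It\^o's formula gives
\[
\tfrac{d}{dt}\E|X_t-\hat X_t|^2\le-\E|X_t-\hat X_t|^2
+\E|p_t|^2+2\E|\tilde p_t|^2.
\]
Multiplying by $e^{-rt}$ and integrating proves the claim and shows that
$u\in L^2_r$. For the last statement take $\hat X=0$ and $\hat u=u^0$, so that
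$p$ and $\tilde p$ are bounded.
\end{proof}

The set $\Uad$ grows with $r$, so it is not evident that (C) persists when $r$
increases. The next theorem shows that it does when $G=0$.

\begin{theorem}\label{thm:critical}
Let $G=0$. There is $r_c\in[0,\max\{\rho_0,0\}]$ such that {\rm(C)} holds for
$r>r_c$ and fails for $0<r<r_c$. If {\rm(F)} holds, then $r_c=\max\{\rho_0,0\}$,
and for $0<r<\rho_0$ some $u\in\Uad$ satisfies
\begin{equation}\label{escape}
V(k)\ge c\,k^{-2}e^{(\rho_0-r)k},\qquad k=1,2,\dots
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1.} By Theorem \ref{thm:growth}(a), the first assertion follows once
we show that failure of (C) at $r$ implies failure at every
$\tilde r=r-\delta\in(0,r)$. Let $u$ violate (C) at $r$. We shall use $u$ only
on a decreasing sequence of events. On $\sigma(W_1)$ consider the finite
atomless measures
\[
\nu_k(\Gamma)=\E\big[1_\Gamma|X_{k+1}|^2\big],\qquad
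\bar\nu_k(\Gamma)=\E\Big[1_\Gamma\int_k^{k+1}|u_t|^2dt\Big],\qquad k\ge1.
\]
By Lyapunov's convexity theorem, the joint range of finitely many finite
atomless measures is convex. So for each $j$ there is $\Gamma_j\in\sigma(W_1)$
that carries exactly the fraction $e^{-\delta j}$ of $\nu_k$ and of $\bar\nu_k$
for all $k\le j$. The events $\Omega_k=\bigcup_{j\ge k}\Gamma_j$ decrease, and
\[
\nu_k(\Omega_k)\ge e^{-\delta k}\nu_k(\Omega),\qquad
\bar\nu_k(\Omega_k)\le Ce^{-\delta k}\bar\nu_k(\Omega).
\]
Let $\tilde u=u$ on $[0,1)$. For $t\in[k,k+1)$, $k\geq1$, let $\tilde u_t=u_t$
on $\Omega_k$ and $\tilde u_t=u^0$ elsewhere. The second inequality shows that
$\tilde u\in L^2_{\tilde r}$. Since $\Omega_k\in\mathcal F_1$, pathwise
uniqueness gives $\tilde X=X$ on $[0,k+1]\times\Omega_k$. The first inequality
then yields
\[
e^{-\tilde r(k+1)}\E|\tilde X_{k+1}|^2\ge e^{-r(k+1)}\E|X_{k+1}|^2.
\]
By Lemma \ref{lem:local}, $\tilde u$ violates (C) at $\tilde r$.

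\emph{Step 2.} Let (F) hold and $0<r<\rho_0$. For each $k\ge1$ we have
$\gamma_0(k)\ge e^{\rho_0k}$. So there are initial data $(x_k,i_k)$ and a
control $u^k$, with state $X^k$, such that
\[
\E\int_0^k(1+|u^k_t|^2)dt\le|x_k|^2,\qquad
\E|X^k_k|^2\ge\tfrac12e^{\rho_0k}|x_k|^2.
\]
As $|x_k|\ge1$, we can choose disjoint intervals $I_k$ with
$\mathbb P(W_1\in I_k)=(2k^2|x_k|^2)^{-1}$. Put
$\Xi_k=\{W_1\in I_k,\ \alpha_1=i_k\}$. By independence and irreducibility,
\[
c\,k^{-2}\le\mathbb P(\Xi_k)|x_k|^2\le k^{-2}.
\]
Let $\hat X_1=\sum_kx_k1_{\Xi_k}$, which is square integrable. On
$[1,k+1]\times\Xi_k$, let $\hat u$ be the functional $u^k$ applied to the
shifted noise $(W_{1+\cdot}-W_1,\alpha_{1+\cdot})$, and put $\hat u=u^0$
elsewhere. Then $\|\hat u\|_r^2\le|u^0|^2/r+\sum_kk^{-2}<\infty$. By the Markov
property of the noise, the solution $\hat X$ of the state equation on
$[1,\infty)$ with this initial value and control satisfies
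\[
\E|\hat X_{k+1}|^2\ge\mathbb P(\Xi_k)\,\E|X^k_k|^2\ge c\,k^{-2}e^{\rho_0k}.
\]
Lemma \ref{lem:track} provides $u\in\Uad$ with
$e^{-rt}\E|\hat X_t|^2\le CV(t)$ for $t\geq1$. This proves \eqref{escape}, so
(C) fails.
\end{proof}

\subsection{Semilinear systems}

Suppose now that, for some $n\times n$ matrices $A_i,B_i$,
\begin{equation}\tag{L}
|b(x,i,u)-A_ix|+|\sigma(x,i,u)-B_ix|\le C(1+|u|).
\end{equation}
Let $\Phi(t,s)$ be the fundamental matrix of
$dX_t=A_{\alpha_t}X_tdt+B_{\alpha_t}X_tdW_t$, and write $\E_i$ for the
expectation when $\alpha_0=i$. The states that $G$ does not detect form the
subspaces
\[
\cN_i=\Big\{x:\ \E_i\int_0^1|G_{\alpha_t}\Phi(t,0)x|^2dt=0\Big\}.
\]
Let $\Pi_i$ be the orthogonal projection onto $\cN_i$. On $m$-tuples $P$ of
symmetric matrices, with norm $\|P\|=\max_i|P_i|$ (operator norms) and
componentwise products, define
\[
(\cL P)_i=A_i^\top P_i+P_iA_i+B_i^\top P_iB_i+\sum_jq_{ij}P_j.
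\]
Let $\cL_G$ be the operator $P\mapsto\Pi(\cL P)\Pi$ on
$\mathbb V=\{P:P=\Pi P\Pi\}$. If $G=0$, then $\cL_G=\cL$.

\begin{theorem}\label{thm:linear}
Let {\rm(L)} hold. Then $\rho_G$ is the spectral abscissa of $\cL_G$, or
$-\infty$ if $\mathbb V=\{0\}$. Condition {\rm(C)} holds if
\begin{equation}\label{marginal}
\sup_{t\ge0}\big\|e^{t(\cL_G-r)}\big\|<\infty.
\end{equation}
If {\rm(F)} also holds, then {\rm(C)} and \eqref{marginal} are equivalent. In
that case, {\rm(C)} holds at $r=\rho_G$ if and only if all eigenvalues of
$\cL_G$ with real part $\rho_G$ are semisimple.
\end{theorem}

\begin{proof}
See Appendix \ref{app:linear}.
\end{proof}

\section{Sufficient stochastic maximum principle}\label{sec:SMP}

We now prove the main result. The states of the competing controls need not
belong to $L^2_r$.

\begin{theorem}\label{thm:SMP}
Let {\rm(A1)--(A2)} hold, let $r>0$, and let $u^*$ be a $G$-extremal with
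adjoint process $Y$. Then $u^*$ is optimal in $\Uad$ in each of the following
cases:

{\rm(a)} condition {\rm(C)} holds, as it does whenever $r>\rho_G$;

{\rm(b)} $\liminf_{t\to\infty}t^{-1}\log\E|Y_t|^2<2r-\rho_G$.
\end{theorem}

\begin{proof}
Let $u\in\Uad$ have state $X$. Put $\Delta=X-X^*$, and let $\delta b$,
$\delta\sigma$, $\delta f$ be the differences of the coefficients along $(X,u)$
and $(X^*,u^*)$. The drift of $e^{-rt}\ip{Y_t}{\Delta_t}$ is $e^{-rt}$ times
\[
-r\ip{Y_t}{\Delta_t}-\ip{\partial_xH_t(X^*_t,u^*_t)}{\Delta_t}
+\ip{Y_t}{\delta b_t}+\ip{Z_t}{\delta\sigma_t}=D_t(X_t,u_t)-\delta f_t.
\]
By (A1)--(A2), the drift of $Y$ lies in $L^2_r$. So $\sup_{[0,T]}|Y|$ and
$\sup_{[0,T]}|\Delta|$ are square integrable, and the stochastic integrals have
mean zero by the Burkholder--Davis--Gundy inequality. With
$\mathcal D(T)=\E\int_0^Te^{-rt}D_t(X_t,u_t)dt\ge0$, we obtain
\begin{equation}\label{dual}
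J_T(u)-J_T(u^*)=\mathcal D(T)-e^{-rT}\E\ip{Y_T}{\Delta_T}.
\end{equation}

Suppose that $J(u)<J(u^*)$. Since $J_T(u^*)$ has a finite limit, there are
$\varepsilon>0$ and $T_0$ such that $J_T(u)-J_T(u^*)\le-\varepsilon$ for
$T\ge T_0$. Then
\begin{equation}\label{flux}
e^{-rT}\E\ip{Y_T}{\Delta_T}\ge\varepsilon+\mathcal D(T)\ge c\,\Theta(T),
\qquad T\ge T_0.
\end{equation}
The second inequality comes from Definition \ref{def:ext}(ii). If $\Psi=D$, that
condition gives $\Theta(T)\le C(1+\mathcal D(T))$. If $\Psi=f$, it shows that
$\Theta$ is bounded, because $J_T(u)$ is bounded above.

Lemma \ref{lem:local}, applied to $X^*$, gives
$e^{-rT}\E|\Delta_T|^2\le CV(T)$. By \eqref{flux} and the Cauchy--Schwarz
inequality,
\begin{equation}\label{key}
\frac{\Theta(T)^2}{V(T)}\le Ce^{-rT}\E|Y_T|^2,\qquad T\ge T_0.
\end{equation}
The right side is integrable, which contradicts (C). This proves (a).

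In case (b) we may assume $r\le\rho_G$. Choose $\beta>\rho_G$ such that the
lower limit is less than $2r-\beta$. From \eqref{ioss} and \eqref{wTheta} we get
$V(T)\le Ce^{(\beta-r)T}\Theta(T)$. Then \eqref{key} gives
$\E|Y_T|^2\ge ce^{(2r-\beta)T}$ for all $T\ge T_0$, again a contradiction.
\end{proof}

The next theorem shows that (C) cannot be weakened. The idea is to choose $Y$
proportional to $\Delta$, which gives equality in the Cauchy--Schwarz step.

\begin{theorem}\label{thm:converse}
Let {\rm(A1)} hold and let {\rm(C)} fail. Let $u^*\in\Uad$ be any control with
$X^*\in L^2_r$. Then there is a random running cost satisfying {\rm(A2)} such
that:

{\rm(i)} $u^*$ is a $G$-extremal, $H_t$ is a convex quadratic function of
$(x,u)$, and $J(u^*)=0$;

{\rm(ii)} $\lim_{T\to\infty}J_T(u)=-\infty$ for some $u\in\Uad$.

\noindent If $G=0$, {\rm(F)} holds and $r<\rho_0$, one can also arrange that
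$t^{-1}\log\E|Y_t|^2\to2r-\rho_0$.
\end{theorem}

\begin{proof}
Let $u$ violate (C), and define $\Delta,\delta b,\delta\sigma$ as before. By
Lemma \ref{lem:local}, $\sum_k\Theta(k+1)^2/V(k)<\infty$ and $V(t)\to\infty$.
Choose positive numbers $a_k\uparrow\infty$ so slowly that
\[
\lambda_k=\frac{a_k\Theta(k+1)}{V(k)}\qquad\text{satisfies}\qquad
\sum_k\lambda_k^2V(k)<\infty.
\]
Let $\lambda(t)$ be the piecewise linear function with $\lambda(k)=\lambda_k$.
By Lemma \ref{lem:local} again, $\lambda$ and $\lambda'$ are bounded, and
\begin{equation}\label{lam}
\int_0^\infty(\lambda^2+\lambda'^2)V\,dt<\infty,\qquad
\lambda(t)V(t)\ge c\,a_k\Theta(t)\quad\text{for }t\in[k,k+1].
\end{equation}
Define
\[
Y=\lambda\Delta,\qquad Z=\lambda\,\delta\sigma,\qquad\Lambda=0,\qquad
g=-\lambda'\Delta-\lambda\,\delta b,
\]
so that $dY_t=-g_tdt+Z_tdW_t$. By (A1), the function
$e^{-rt}\E(|\Delta_t|^2+|\delta b_t|^2+|\delta\sigma_t|^2)$ is at most $CV(t)$
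plus an integrable function. Hence $Y,Z,g\in L^2_r$. For
$(x,v)\in\R^n\times U$, set
\begin{align*}
f_t(x,v)={}&|v-u^*_t|^2+|G_{\alpha_t}(x-X^*_t)|^2+\ip{g_t+rY_t}{x-X^*_t}\\
&-\ip{Y_t}{b(x,\alpha_t,v)-b(X^*_t,\alpha_t,u^*_t)}
-\ip{Z_t}{\sigma(x,\alpha_t,v)-\sigma(X^*_t,\alpha_t,u^*_t)}.
\end{align*}
Then (A2) holds with $\eta=1+|X^*|+|u^*|+|Y|+|Z|+|g|$, and
$f_t(X^*_t,u^*_t)=0$. Moreover,
\[
H_t(x,v)=H_t(X^*_t,u^*_t)+\ip{g_t}{x-X^*_t}
+|v-u^*_t|^2+|G_{\alpha_t}(x-X^*_t)|^2.
\]
So $(Y,Z,0)$ solves \eqref{adj}, and $D_t$ is the sum of the last two terms. In
particular $D_t\ge\frac12|G_{\alpha_t}x|^2-|G_{\alpha_t}X^*_t|^2$. This proves
(i).

We have $\mathcal D(T)\le C\Theta(T)$. Since $V(T)\to\infty$ while
$e^{-rT}\E|X^*_T|^2$ is bounded, we also have $e^{-rT}\E|\Delta_T|^2\ge V(T)/4$
for large $T$. For $T\in[k,k+1]$ and $k$ large, \eqref{dual} and \eqref{lam}
give
\[
J_T(u)\le C\Theta(T)-\tfrac14\lambda(T)V(T)\le(C-c\,a_k)\Theta(T),
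\]
which tends to $-\infty$. This proves (ii).

For the last statement, take $u$ from \eqref{escape} and $a_k=k+1$. On $[k,k+1]$
we then have $e^{-rt}\E|Y_t|^2\le C(k+1)^2/V(k)$, so
$\limsup t^{-1}\log\E|Y_t|^2\le2r-\rho_0$. Since $u^*$ is not optimal, Theorem
\ref{thm:SMP}(b) gives the matching bound for the lower limit.
\end{proof}

Say that \emph{the sufficient SMP is valid at $r$} if, for every running cost
satisfying (A2), every $G$-extremal is optimal. Combining the two theorems with
Section \ref{sec:SDE}, we obtain the following.

\begin{corollary}\label{cor:exact}
Let {\rm(A1)} hold and $r>0$.

{\rm(a)} If some admissible control has its state in $L^2_r$, then the
sufficient SMP is valid at $r$ if and only if {\rm(C)} holds.

{\rm(b)} If {\rm(F)} holds and $G=0$, it is valid for $r>\rho_0$ and invalid for
$r<\rho_0$.

{\rm(c)} If {\rm(F)} and {\rm(L)} hold, it is valid at $r$ if and only if
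\eqref{marginal} holds.
\end{corollary}

\begin{remark}
The assumptions of \cite[Theorem 4.1]{DLLZ} give \eqref{mu} with
$\mu_i=\kappa_\sigma^2-2\kappa_1$ for all $i$. By Remark \ref{rem:arrow} and
Corollary \ref{cor:perron}, that theorem is a special case of Theorem
\ref{thm:SMP}(a) with $G=0$ and $r>\max_i\mu_i$. Three further cases are worth
noting.

First, for an irreducible chain it suffices that $r$ be at least the Perron
eigenvalue of $Q+\operatorname{diag}(\mu_i)$. Here \eqref{mu} restricts the
coefficients only for large $|x|$. Second, if $\E|Y_t|^2$ is bounded, then
$r>\rho_0/2$ suffices, by part (b). Third, if
$f_t(x,u)\ge c|x|^2-C(1+|u|^2)$, we may take $G_i=I$. Then $\rho_G=-\infty$, and
the principle holds for every $r>0$.
\end{remark}

\section{A production planning problem}\label{sec:plan}

\subsection{Model and solution}

Consider $n$ goods with inventory vector $X$, production rate $u\in U=\R^n$ and
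demand rates $\theta_i$. Let $Q$ be irreducible and
\begin{equation}\label{inv}
dX_t=(A_{\alpha_t}X_t+u_t-\theta_{\alpha_t})dt
+(B_{\alpha_t}X_t+\varsigma_{\alpha_t})dW_t.
\end{equation}
The matrices $A_i$ describe growth or deterioration of the stock, and the $B_i$
describe proportional noise. The running cost $f(x,i,u)$ is convex and
continuously differentiable in $(x,u)$, its gradient has linear growth, and
\begin{equation}\label{coer}
f(x,i,u)\ge c(|G_ix|^2+|u|^2)-C.
\end{equation}
Some goods may thus be free to store in some regimes. Conditions (A1), (A2), (F)
and (L) hold, and Theorem \ref{thm:linear} computes $\rho_G$. The model in
\cite{DLLZ} has $n=1$, $A_i=B_i=0$ and a quadratic cost.

We use the following result, which is \cite[Theorem 3.5]{DLLZ} with $K=-r/2$
and rests on the method of Peng and Shi \cite{PS}. Let $F(y,z,i)$ be Lipschitz
in $(y,z)$, with constant $\kappa_z$ in $z$. Suppose that $F(0,0,i)=0$ and
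$\ip{F(y,z,i)-F(\bar y,z,i)}{y-\bar y}\le-\kappa_2|y-\bar y|^2$, where
$2\kappa_2>r+\kappa_z^2$. Then for each $\varphi\in L^2_r$ the equation
\begin{equation}\label{BSDE}
-dY_t=[F(Y_t,Z_t,\alpha_t)+\varphi_t]dt-Z_tdW_t-\Lambda_t\bullet dM_t
\end{equation}
has a unique solution in $L^2_r\times L^2_r\times M^2_r$.

\begin{theorem}\label{thm:plan}
In the model above, let $r>\max\{\rho_G,0\}$. Then an optimal production rate
exists. A control $u^*\in\Uad$ is optimal if and only if $X^*\in L^2_r$ and
\eqref{adj} has a solution in $L^2_r\times L^2_r\times M^2_r$ with
$Y_t=-f_u(X^*_t,\alpha_t,u^*_t)$ a.e.
\end{theorem}

\begin{proof}
Sufficiency follows from Remark \ref{rem:arrow}, \eqref{coer} and Theorem
\ref{thm:SMP}.

By \eqref{ioss} and \eqref{coer}, $J(u)\ge c(\|X\|_r^2+\|u\|_r^2)-C$. So we may
minimize over the pairs $(X,u)\in L^2_r\times L^2_r$ that solve \eqref{inv}.
They form a closed affine subspace, which is nonempty by Lemma \ref{lem:track}.
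On it the cost is convex, continuous and coercive, so it attains its minimum.

Let $u^*$ be optimal. Then $X^*\in L^2_r$; we evaluate $f_x,f_u$ along
$(X^*,\alpha,u^*)$. For large $\kappa$, solve \eqref{BSDE} with
\[
F(y,z,i)=(A_i^\top-\kappa-r)y+B_i^\top z,\qquad\varphi=f_x-\kappa f_u.
\]
Given $v\in L^2_r$, let
$d\Delta_t=[(A_{\alpha_t}-\kappa)\Delta_t+v_t]dt+B_{\alpha_t}\Delta_tdW_t$ with
$\Delta_0=0$. As in Lemma \ref{lem:track}, $\Delta\in L^2_r$ when $\kappa$ is
large, independently of $v$. The pair
$(X^*+\varepsilon\Delta,\,u^*+\varepsilon(v-\kappa\Delta))$ solves \eqref{inv}.
Differentiating its cost at $\varepsilon=0$ gives
\[
0=\E\int_0^\infty e^{-rt}\big[\ip{\varphi_t}{\Delta_t}+\ip{f_u}{v_t}\big]dt
=\E\int_0^\infty e^{-rt}\ip{Y_t+f_u}{v_t}dt.
\]
The second equality is It\^o's formula for $e^{-rt}\ip{Y_t}{\Delta_t}$; the
boundary term is integrable in $T$, so it vanishes along a sequence. Since $v$
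is arbitrary, $Y=-f_u$. The terms containing $\kappa$ now cancel in
\eqref{BSDE}, which becomes \eqref{adj}.
\end{proof}

Below the threshold, a counterexample in this model does not need a random cost.
It comes from the familiar gap between the stabilizing and the minimal solution
of an algebraic Riccati equation. Let $\cL^*$ be the adjoint of $\cL$ for the
inner product $\ip{P}{\Sigma}=\sum_i\operatorname{tr}(P_i\Sigma_i)$.

\begin{theorem}\label{thm:LQ}
In \eqref{inv} let $\theta_i=\varsigma_i=0$, and let
$f(x,i,u)=\frac12(|G_ix|^2+|u|^2)$. Suppose that $0<r<\rho_G$ and that
$\cL^*\Sigma=r\Sigma$ has no nonzero solution $\Sigma\ge0$. Then, for suitable
initial data, there is a $G$-extremal that is not optimal.
\end{theorem}

\begin{proof}
See Appendix \ref{app:LQ}.
\end{proof}

The eigenvalue assumption excludes at most finitely many $r$. If $n=1$ and
$G=0$, then $\cL=Q+\operatorname{diag}(2A_i+B_i^2)$, and by the
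Perron--Frobenius theorem it excludes no $r<\rho_0$. Taking $A_i=\mu_i/2$ and
$B_i=0$, we conclude that for $G=0$, every irreducible $Q$ and every $(\mu_i)$,
the range $r\ge\varrho$ in Corollary \ref{cor:perron} is best possible even
among time-homogeneous LQ problems.

\subsection{Numerical examples}

\emph{A stock that grows in one regime.} Let $n=1$, $m=2$, $q_{12}=q_{21}=1$,
$A_1=0.25$, $A_2=-0.5$ and $B_i=0$. Condition \eqref{old} requires $r>0.5$.
However,
\[
\cL=\begin{pmatrix}-0.5&1\\1&-2\end{pmatrix}
\]
has eigenvalues $0$ and $-2.5$. So $\rho_0=0$, and Theorem \ref{thm:plan}
applies for every $r>0$.

\emph{The critical case.} Let $n=2$, $m=1$, $G=0$ and $A=\frac r2I$, so that
$(\cL-r)P=B^\top PB$. If $B=0$, this operator vanishes. If
$B=\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$, it is nilpotent
and nonzero. In both cases $\rho_0=r$. By Corollary \ref{cor:exact}(c), the
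sufficient SMP is valid for the first system and invalid for the second.

\section{Concluding remarks}\label{sec:end}

For Lipschitz regime switching systems that admit a square integrable state,
condition (C) decides whether the sufficient SMP holds for all running costs
satisfying (A2). For an irreducible chain and an unconstrained additive control,
we identified the critical discount factor when $G=0$, and for semilinear
systems we decided every $r$ and $G$.

Three questions remain. First, the costs in Theorem \ref{thm:converse} are
random and unbounded below. For a given nonlinear system, the threshold for
time-homogeneous or nonnegative costs may be lower. Second, for nonlinear
systems with $G\ne0$, we have shown that $r>\rho_G$ is sufficient, but not that
this bound is sharp. Third, Theorem \ref{thm:SMP} is a verification theorem.
Outside the range of \cite{DLLZ} and the model of Section \ref{sec:plan}, we
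have not addressed the existence of a square integrable adjoint process.

\appendix

\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}

\begin{proof}
\emph{Step 1: the growth rate.} By It\^o's formula,
\begin{equation}\label{semigroup}
\E_i\ip{P_{\alpha_t}\Phi(t,0)x}{\Phi(t,0)x}=\ip{(e^{t\cL}P)_ix}{x}.
\end{equation}
This is analytic in $t$. Taking $P=G^\top G$, we see that for $x\in\cN_i$ we
have $G_{\alpha_t}\Phi(t,0)x=0$ a.s.\ for every $t\ge0$; in particular $G_ix=0$.
We also see that for every $\tau>0$ the quadratic form on the right of
\eqref{obs} below has kernel $\cN_i$. Hence
\begin{equation}\label{obs}
|x-\Pi_ix|^2\le C_\tau\,\E_i\int_0^\tau|G_{\alpha_t}\Phi(t,0)x|^2dt.
\end{equation}
Applying \eqref{obs} at a later time, with the Markov property, we obtain
\begin{equation}\label{invar}
\Phi(t,s)\cN_{\alpha_s}\subset\cN_{\alpha_t}\quad\text{a.s.},\qquad s\le t.
\end{equation}
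So $\Pi(e^{t\cL}P)\Pi$ depends only on $\Pi P\Pi$, and it therefore equals
$e^{t\cL_G}(\Pi P\Pi)$. By \eqref{semigroup}, $e^{t\cL_G}$ preserves positive
semidefiniteness, and
\begin{equation}\label{norm}
\|e^{t\cL_G}\|=\|e^{t\cL_G}\Pi\|
=\max\big\{\E_i|\Phi(t,0)x|^2:\ i\in\cM,\ x\in\cN_i,\ |x|\le1\big\}.
\end{equation}
Assumption (L) and Gronwall's inequality give, for $s\le t\le s+\tau$,
\begin{equation}\label{pert}
\E|X_t-\Phi(t,s)X_s|^2\le C_\tau\,\E\int_s^{s+\tau}(1+|u_{s'}|^2)ds'.
\end{equation}
Together with \eqref{obs}, this shows that
$\E|X_s-\Pi_{\alpha_s}X_s|^2\le C_\tau\E\int_s^{s+\tau}w_t^2dt$. Therefore
\begin{equation}\label{step}
\E|X_{s+\tau}-\Phi(s+\tau,s)\Pi_{\alpha_s}X_s|^2
\le C_\tau\,\E\int_s^{s+\tau}w_t^2dt.
\end{equation}
With $s=0$ we get $\gamma_G(\tau)\le\|e^{\tau\cL_G}\|$. For the reverse
inequality, take $u=u^0$ and let $x\in\cN_i$ tend to infinity along a ray. By
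\eqref{pert}, both $\E\int_0^\tau w_t^2dt$ and $\E|X_\tau-\Phi(\tau,0)x|^2$ stay
bounded. Thus $\gamma_G(\tau)=\|e^{\tau\cL_G}\|$, and the spectral radius
formula identifies $\rho_G$.

\emph{Step 2: \eqref{marginal} implies {\rm(C)}.} Let $u\in\Uad$ and
$\epsilon_j=X_{j+1}-\Phi(j+1,j)\Pi_{\alpha_j}X_j$. By \eqref{invar} and
induction, for $k\ge1$,
\[
X_k=\Phi(k,0)\Pi_{i_0}x_0
+\sum_{j=0}^{k-2}\Phi(k,j+1)\Pi_{\alpha_{j+1}}\epsilon_j+\epsilon_{k-1}.
\]
Each $\epsilon_j$ is $\mathcal F_{j+1}$-measurable. The Markov property,
\eqref{norm}, \eqref{marginal} and Minkowski's inequality give
\[
\sqrt{V(k)}\le C+C\sum_{j<k}\big(e^{-rj}\E|\epsilon_j|^2\big)^{1/2}
\le C\sqrt{k\,\Theta(k)},
\]
where the last step uses \eqref{step} and \eqref{wTheta}. Hence
$\sum_k\Theta(k)^2/V(k)=\infty$.

\emph{Step 3: the converse.} Let (F) hold, put $\mathcal A=\cL_G-r$, and suppose
that $S_t=e^{t\mathcal A}$ is unbounded. By the Jordan form, $\|S_t\|$ lies
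between two positive multiples of $(1+t)^\nu e^{(\rho_G-r)t}$ for some integer
$\nu\ge0$.

Choose a $\sigma(W_1)$-measurable vector $\zeta$ with $\E\zeta\zeta^\top=I$, and
put $\xi=\Pi_{\alpha_1}\zeta$. By irreducibility,
\begin{equation}\label{spread}
\E\ip{P_{\alpha_1}\xi}{\xi}=\sum_i\mathbb P(\alpha_1=i)\operatorname{tr}P_i
\ge c\|P\|\qquad\text{for }0\le P\in\mathbb V.
\end{equation}
For $t\ge1$ consider
\[
d\hat X_t=(A_{\alpha_t}\hat X_t+p_t)dt+B_{\alpha_t}\hat X_tdW_t,\qquad
\hat X_1=\xi,\qquad p_t\in\cN_{\alpha_t}.
\]
Then
\begin{equation}\label{duh}
\hat X_t=\Phi(t,1)\xi+\int_1^t\Phi(t,s)p_sds\in\cN_{\alpha_t},
\end{equation}
so $G_{\alpha_t}\hat X_t=0$. For $P\in\mathbb V$ write
$\phi_P(t)=e^{-rt}\E\ip{P_{\alpha_t}\hat X_t}{\hat X_t}$, so that
$\phi_\Pi(t)=e^{-rt}\E|\hat X_t|^2$. It suffices to find $p\in L^2_r$ such that
\begin{equation}\label{goal}
\phi_\Pi(t)\ge c\,t^{3/2}\quad\text{for large }t.
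\end{equation}
Indeed, by (L), Lemma \ref{lem:track} applies to $\hat X$ with $\hat u=u^0$. It
yields a control for which $\Theta$ is bounded and $V(t)\ge c\,t^{3/2}$, so (C)
fails.

If $\rho_G>r$, or if $\rho_G=r$ and $\nu\ge2$, take $p=0$. Then \eqref{norm} and
\eqref{spread} give $\phi_\Pi(t)\ge c\|S_{t-1}\|$, and \eqref{goal} follows.

There remains the case $\rho_G=r$, $\nu=1$. Here the free motion grows only
linearly, and a control is needed. Since the Jordan blocks at $0$ have size at
most two, as $s\downarrow0$ we have
\[
\int_0^\infty e^{-st}S_t\Pi\,dt=(s-\mathcal A)^{-1}\Pi
=s^{-2}P^{(1)}+s^{-1}P^{(0)}+O(1)
\]
for some $P^{(0)},P^{(1)}\in\mathbb V$. Applying $s-\mathcal A$ and comparing
powers of $s$ gives $\mathcal AP^{(1)}=0$ and $\mathcal AP^{(0)}=P^{(1)}$.
Moreover $P^{(1)}\ge0$, and $P^{(1)}\ne0$ because
$\sum_i\operatorname{tr}(S_t\Pi)_i\ge\|S_t\|\ge ct$. Let $R_i$ be the orthogonal
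projection onto the range of $P^{(1)}_i$, which lies in $\cN_i$. Use the
feedback
\[
p_t=\frac{1}{4t}R_{\alpha_t}\hat X_t.
\]
Since $\hat X_t\in\cN_{\alpha_t}$, It\^o's formula gives
\begin{equation}\label{phi}
\phi_P'=\phi_{\mathcal AP}+2e^{-rt}\E\ip{P_{\alpha_t}\hat X_t}{p_t},
\qquad P\in\mathbb V.
\end{equation}
For $P=P^{(1)}$ this reads $\phi_P'=\phi_P/(2t)$. So
$\phi_{P^{(1)}}(t)=c_0t^{1/2}$, where $c_0>0$ by \eqref{spread}. Because
$|R_ix|^2\le C\ip{P^{(1)}_ix}{x}$, we get $e^{-rt}\E|p_t|^2\le Ct^{-3/2}$, and
hence $p\in L^2_r$. From \eqref{duh}, \eqref{norm} and $\|S_t\|\le C(1+t)$,
\[
\sqrt{\phi_\Pi(t)}\le C\sqrt t\,\Big(1+\int_1^ts^{-3/4}ds\Big)\le Ct^{3/4}.
\]
The last term in \eqref{phi} is therefore bounded. Taking $P=P^{(0)}$, we find
$\phi_{P^{(0)}}'=c_0t^{1/2}+O(1)$, so
$\phi_{P^{(0)}}(t)\sim\frac23c_0t^{3/2}$. Since
$\phi_{P^{(0)}}\le\|P^{(0)}\|\phi_\Pi$, this proves \eqref{goal}.
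\end{proof}

\section{Proof of Theorem \ref{thm:LQ}}\label{app:LQ}

\begin{proof}
\emph{Step 1: a stabilizing Riccati solution.} We use the Newton--Kleinman
iteration, as in Damm and Hinrichsen \cite{DH}. Put $N=G^\top G$. For a tuple
$K$ of symmetric matrices, let
\[
\mathcal T_KP=\cL P-rP-KP-PK,
\]
and let $s(K)$ be the spectral abscissa of $\mathcal T_K$. By \eqref{semigroup}
with $A_i-K_i$ in place of $A_i$, the semigroup $e^{t\mathcal T_K}$ preserves
the cone of positive semidefinite tuples. By the Perron--Frobenius theorem for
cones (see \cite{DH}), $s(K)$ is then an eigenvalue of $\mathcal T_K^*$ with an
eigenvector $\Sigma\ge0$.

Suppose that $s(K)<0$, and put
$P=\int_0^\infty e^{t\mathcal T_K}(N+K^2)dt\ge0$. Then
$\mathcal T_KP=-N-K^2$, and so
\begin{equation}\label{newton}
\mathcal T_PP=-N-P^2-(K-P)^2.
\end{equation}
We claim that $s(P)<0$. Otherwise, pair \eqref{newton} with an eigenvector
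$\Sigma\ge0$ of $\mathcal T_P^*$ for $s(P)\geq0$. The left side is nonnegative
and each term on the right is nonpositive, so $(K-P)\Sigma=0$. Then
$\mathcal T_K^*\Sigma=\mathcal T_P^*\Sigma=s(P)\Sigma$, contradicting $s(K)<0$.

We may thus repeat the construction with $P$ in place of $K$, obtaining
$\tilde P\ge0$. By \eqref{newton}, $\mathcal T_P(P-\tilde P)=-(K-P)^2$, whence
$\tilde P\le P$. Start from $K_i=\kappa I$ with $\kappa$ large. After the first
step the iterates decrease, and their limit $P\ge0$ satisfies
\begin{equation}\label{ARE}
\mathcal T_PP+N+P^2=\cL P-rP+N-P^2=0,\qquad s(P)\le0.
\end{equation}
If $s(P)=0$, pairing \eqref{ARE} with the corresponding eigenvector $\Sigma\ge0$
gives $P\Sigma=0$. Then $\cL^*\Sigma=r\Sigma$, which was excluded. Hence
$s(P)<0$.

\emph{Step 2: the extremal.} Let $u^*_t=-P_{\alpha_t}X^*_t$. Since $s(P)<0$,
both $X^*$ and $u^*$ lie in $L^2_r$, for all initial data. By It\^o's formula
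and \eqref{ARE}, the processes
\[
Y_t=P_{\alpha_t}X^*_t,\qquad Z_t=P_{\alpha_t}B_{\alpha_t}X^*_t,\qquad
\Lambda_{ij}(t)=(P_j-P_i)X^*_t
\]
solve \eqref{adj}. The Hamiltonian is convex, and $u^*_t=-Y_t$ minimizes it in
$u$. So $u^*$ is a $G$-extremal.

Since $r<\rho_G$, we have $\int_0^\infty e^{-rt}\|e^{t\cL_G}\|dt=\infty$. By
\eqref{norm}, there are $i_0$ and a vector $x_0$ in an orthonormal basis of
$\cN_{i_0}$ such that $\Phi(\cdot,0)x_0\notin L^2_r$. For these initial data,
the control $u=0$ has cost zero. The control $u^*$ is not zero, because its
state lies in $L^2_r$. Thus $J(u^*)\ge\frac12\|u^*\|_r^2>0=J(0)$.
\end{proof}

\end{document}
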